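\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}

\title{\LARGE \bf
A decidability dichotomy for the stabilization of polytopic\\
time-inhomogeneous Markov jump linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Markov jump linear systems whose transition probability matrix varies arbitrarily in a polytope. We ask whether some causal controller makes the worst-case infinite-horizon quadratic cost finite, and we classify every polytope with rational vertices by the difficulty of this question. If the polytope satisfies an explicit domination condition, one set of coupled algebraic Riccati equations gives the answer for all plants. Otherwise no algorithm does, already in a fixed dimension depending on the polytope, and even for plants that are stabilizable for every constant transition matrix in it. In particular, for a polytope containing an irreducible matrix, stabilizability is decidable if and only if the polytope is a single point. The dichotomy holds both when the variations are fixed in advance and when they react to past modes. In the reactive case, for every rational polytope of positive matrices other than a point, even mean square stability without control is undecidable.
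\end{abstract}

\section{INTRODUCTION}
For a discrete-time Markov jump linear system (MJLS) with a known and constant transition probability matrix (TPM), the first question of linear quadratic regulation has a complete answer. With positive definite weights, the optimal cost is finite exactly when one set of coupled algebraic Riccati equations (CAREs) has a positive semi-definite solution, and this can be tested by a linear matrix inequality (LMI) \cite{costa}.

Transition probabilities that are estimated, or that drift, lead to the polytopic time-inhomogeneous (PTI) model, in which the TPM moves arbitrarily in a polytope. For this model there are sufficient LMI conditions for stabilization \cite{aberkane}. Stability is characterized by a joint spectral radius and is NP-hard to decide \cite{zl16}. It is also characterized by an infinite sequence of LMIs \cite{lutz}, and so is stabilizability under arbitrary deterministic switching \cite{lima}. Building on \cite{zl17}, Zacchia Lun, Abate and D'Innocenzo \cite{zl19} proposed to solve the infinite-horizon problem with one set of CAREs per vertex, and observed that the vertex tests for stabilizability are only necessary. This leaves a basic question: for which polytopes does the stationary theory have an exact and finite counterpart?

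In this work we answer the question, as far as finiteness of the optimal cost over causal controllers is concerned, for every rational polytope. We introduce a condition called domination, which is read directly from the vertices. For a dominated polytope, one set of CAREs decides stabilizability and provides static gains (Theorem~\ref{th:dom}). For any other polytope, stabilizability is undecidable in a fixed dimension, and the stabilizable plants do not form a semialgebraic set (Theorem~\ref{th:main}). A polytope containing an irreducible matrix is dominated only if it is a point. For an irreducible chain, therefore, arbitrarily small time-varying uncertainty in a single row already rules out every exact test. If the TPMs are positive and may react to the mode history, even the stability of a given closed loop is undecidable (Theorem~\ref{th:stab}).

The closest earlier negative results concern deterministic switching. They include non-algebraicity of stability \cite{kozyakin}, undecidability of boundedness of matrix products \cite{bt,bc}, its recent continuous-time version \cite{sll}, and complexity results for the case where the switching signal is the control \cite{jm}. In those constructions someone dictates the sequence of modes. Here the polytope is prescribed, and the environment may be able to bias the modes only slightly.

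We overcome this by making the controller play a statistician. The plant encodes a model of the mode process, and it is stabilizable exactly when that model is incompatible with the polytope. Three ideas are borrowed: negative values of matrix-generated ``probabilities'' as a source of undecidability \cite{bc,kge}, a reset letter \cite{bt}, and the conversion of a statistical test into a bet \cite{shafer}.

Section~\ref{sec:pb} states the problem and Section~\ref{sec:dom} treats dominated polytopes. Section~\ref{sec:bits} extracts a source of uncertain bits from any other polytope. Sections~\ref{sec:main} and~\ref{sec:stab} prove the undecidability results. Section~\ref{sec:ex} gives examples, including one where the cost formula of \cite{zl19} fails, and Section~\ref{sec:end} concludes.

\subsection{Notation}
All matrices are real. We write $\|\cdot\|$ for the Euclidean and the induced norm, $\mathbf{1}[\cdot]$ for an indicator, and $t^+=\max\{t,0\}$. A word $w$ has length $|w|$, the empty word is $\emptyset$, and $S_w=S_{w_1}\cdots S_{w_{|w|}}$ for matrices indexed by letters. A \emph{rational series} is a function $w\mapsto zS_w\eta$, with $z$ a row and $\eta$ a column. Rational series are effectively closed under sums and pointwise products, and include the indicators of regular languages \cite{br}.

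\section{PROBLEM STATEMENT}\label{sec:pb}
A \emph{plant} is a family $(A_i,B_i)_{i=1}^N$, defining the system
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,
\end{equation}
with $x_k\in\R^{n_x}$, $u_k\in\R^{n_u}$ and $\theta_k\in\{1,\dots,N\}$. The initial condition is $\phi=(x_0,\theta_0)$. A \emph{controller} chooses $u_k$ as any function of $x_0,\theta_0,\dots,\theta_k$. This includes nonlinear and time-varying state feedback with unlimited memory.

\subsection{Polytopic time-inhomogeneous model}
Fix a polytope $\PP=\mathrm{conv}\{P_1,\dots,P_V\}$ of stochastic matrices $P_v=[p^{(v)}_{ij}]$. Given the past, $\theta_{k+1}$ is drawn from row $\theta_k$ of a matrix $P(k)\in\PP$, which the controller does not measure. A rule for choosing these matrices is a \emph{scenario}. We consider two settings:
\begin{itemize}
\item \textbf{open-loop}: $(P(k))$ is a deterministic sequence, as in the stability theory of \cite{zl16,lutz};
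\item \textbf{reactive}: $P(k)$ is a function of $\theta_0,\dots,\theta_k$. Once $\phi$ and the controller are fixed, this covers dependence on $x_k$, as in the dynamic programming recursion of \cite{zl19}.
\end{itemize}
Unless a setting is named, each statement holds in both.

A \emph{vertex scenario} uses only the matrices $P_v$. On a finite horizon there are finitely many of them, and the law of any scenario is a convex combination of their laws: draw a vertex independently for each time, or for each history. Conditionally on a history, the remainder of a scenario is again a scenario.

\subsection{Infinite-horizon cost and stabilizability}
The optimal cost of robust control is
\begin{equation}\label{eq:cost}
\mathcal{J}_\infty(\phi)=\inf_{u}\ \sup_{\text{scenarios}}\ \sum_{k=0}^\infty\E\big(\|x_k\|^2+\|u_k\|^2\big).
\end{equation}

\begin{definition}
A plant is \textbf{stabilizable} if $\mathcal{J}_\infty(\phi)<\infty$ for every $\phi$.
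\end{definition}

Other positive definite stage costs give the same notion. Our negative results do not depend on the details of this definition, since each plant we construct has one of two extreme properties:
\begin{itemize}
\item[(S)] There are a controller, $\beta>0$ and $\zeta\in(0,1)$ with $\E(\|x_k\|^2+\|u_k\|^2)\le\beta\zeta^k\|x_0\|^2$ for all $k$, $\phi$ and scenarios.
\item[(U)] For some $\phi$, every controller admits a scenario under which $\E\|x_k\|^2$ does not tend to zero.
\end{itemize}

\section{COUPLED RICCATI EQUATIONS FOR DOMINATED POLYTOPES}\label{sec:dom}
Let $\bar p_{ij}=\max_v p_{ij}^{(v)}$, and consider the graph with an edge $(i,j)$ whenever $\bar p_{ij}>0$. A \emph{component} is a strongly connected component of this graph. We partition each component that contains a cycle into \emph{groups}. In the open-loop setting the groups are its cyclic classes, so an aperiodic component is one group. In the reactive setting they are its single modes.

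\begin{definition}\label{def:dom}
The polytope $\PP$ is \textbf{dominated} if for each group $\mathcal{G}$, with component $\mathcal{C}$, there is a vertex $P_v$ such that $p_{ij}^{(v)}=\bar p_{ij}$ for all $i\in\mathcal{G}$ and $j\in\mathcal{C}$.
\end{definition}

In words, the environment never has to trade one transition inside a component against another. If $\PP$ contains an irreducible matrix, there is only one component. Since rows sum to one, $\PP$ is then dominated if and only if it is a point.

Put $\pi_{ij}=\bar p_{ij}$ if $i$ and $j$ lie in the same component, and $\pi_{ij}=0$ otherwise. Consider the CAREs
\begin{equation}\label{eq:care}
\begin{aligned}
E_i&=\textstyle\sum_j\pi_{ij}X_j,\\
K_i&=-(I+B_i^TE_iB_i)^{-1}B_i^TE_iA_i,\\
X_i&=I+A_i^TE_i(A_i+B_iK_i).
\end{aligned}
\end{equation}

\begin{theorem}\label{th:dom}
Suppose that $\PP$ is dominated. A plant is stabilizable if and only if \eqref{eq:care} has a solution with all $X_i\succeq0$, and then $u_k=K_{\theta_k}x_k$ achieves (S). In each dimension the stabilizable plants form a semialgebraic set, and stabilizability is decidable for rational data.
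\end{theorem}

\begin{proof}
Let the plant be stabilizable. Iterating \eqref{eq:care} from zero gives nondecreasing matrices $X_i(T)$. By dynamic programming, $x^TX_i(T)x$ is the least $T$-step cost from $(x,i)$ when each path is weighted by the product of its $\pi$'s.

By domination, there is a scenario that gives exactly this probability to every path staying in the component of $i$. In the reactive setting, use the vertex assigned to the current mode. In the open-loop setting, the cyclic class of such a path at time $k$ is known in advance, and we use the vertex assigned to that class. Hence $x^TX_i(T)x\le\mathcal{J}_\infty(x,i)$, and the iterates converge to a solution.

Conversely, given a solution, put $\Gamma_i=A_i+B_iK_i$ and $\mathcal{L}_\pi(Y)_i=\Gamma_i^T\sum_j\pi_{ij}Y_j\Gamma_i$. Then $X_i=I+K_i^TK_i+\mathcal{L}_\pi(X)_i$, so the positive operator $\mathcal{L}_\pi$ has spectral radius less than one. The operator $\mathcal{L}_{\bar p}$ with weights $\bar p_{ij}$ is block triangular with respect to the components, with the same diagonal blocks. It therefore has the same spectral radius. Under any scenario, the probability of a path is at most the product of its $\bar p$'s. Thus $\E\|x_k\|^2\le x_0^T\mathcal{L}_{\bar p}^k(I)_{\theta_0}x_0$, which gives (S).

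The last assertion follows from quantifier elimination over the reals \cite{tarski}.
\end{proof}

\section{REDUCTION TO UNCERTAIN BITS}\label{sec:bits}
From now on $\PP$ is not dominated. We first find two events between which the environment has to choose. For a scenario $s$ started in a mode $i_0$, let $s(\W)$ be the probability of a set $\W$ of walks.

\begin{lemma}\label{lem:edge}
There are a mode $i_0$, disjoint sets $\W_0,\W_1$ of closed walks at $i_0$ of a common length $L$, and numbers $\alpha_0,\alpha_1>0$ with the following property. The convex hull $\Pi$ of the points
\[
q(s)=\big(\alpha_0s(\W_0),\,\alpha_1s(\W_1)\big)
\]
lies in $\{q_0+q_1\le1\}$, and meets the line $q_0+q_1=1$ in a segment with endpoints
\[
q^0=(1-a,a),\quad q^1=(1-b,b),\quad 0\le a<b\le1.
\]
These endpoints are attained by vertex scenarios $s^0,s^1$. If the vertices of $\PP$ are rational, so are $\alpha_0,\alpha_1,a,b$.
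\end{lemma}

\begin{proof}
Let $\mathcal{G}\subseteq\mathcal{C}$ violate Definition~\ref{def:dom}, and fix $i_0\in\mathcal{G}$. Let $l$ be a large multiple of the period of $\mathcal{C}$. Choose one walk of length $l$ from $i_0$ to each $i\in\mathcal{G}$. Extend it by each edge $(i,j)$ with $j\in\mathcal{C}$, and return to $i_0$ in $l-1$ steps. This gives one closed walk of length $L=2l$ for each such edge.

The largest probability of a single walk is the product of its $\bar p$'s. A vertex scenario attaining all these maxima would use, at time $l$, one vertex that maximizes all the edges above. Indeed, in the reactive setting the walks share their first $l$ steps. So the walks have no common maximizer.

Take a minimal subset with no common maximizer. It has at least two elements. Let $\W_0$ consist of one of them and $\W_1$ of the others. By minimality, the maximizers of $s(\W_1)$ are the common maximizers of its walks. Hence no point of the polygon spanned by the pairs $(s(\W_0),s(\W_1))$ maximizes both coordinates. This polygon, possibly a segment, therefore has an edge with a strictly positive outer normal $(\alpha_0,\alpha_1)$. Scale the normal so that its support value is one.
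\end{proof}

We call the segment $[q^0,q^1]$ the \emph{edge}. Define
\[
g_0(c)=\frac{b-c}{b-a},\qquad g_1(c)=\frac{c-a}{b-a},\qquad c\in\{0,1\}.
\]
For $j,j'\in\{0,1\}$ and every $q$ on the edge,
\begin{equation}\label{eq:dual}
\textstyle\sum_c q^{j'}_cg_j(c)=\mathbf{1}[j=j'],\qquad \sum_cq_cg_j(c)\ge0 .
\end{equation}

Start the chain at $i_0$ and cut its path into \emph{blocks} of $L$ steps. A block in $\W_c$ produces the bit $c$. Two consecutive blocks form a \emph{round}, with outcome $\omega\in\Omega=\{0,1\}^2$. Let $\Lambda_t$ be the product of the $\alpha_c$ over the bits of the first $t$ rounds, with $\Lambda_t=0$ if some block lies outside $\W_0\cup\W_1$. We call probabilities multiplied by these factors \emph{weights}. Given the past, the weights of the next bit form a point of $\Pi$. In particular $\E\Lambda_t\le1$.

A \emph{round system} is a recursion
\begin{equation}\label{eq:round}
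\xi_{t+1}=F_\omega\xi_t+G_\omega\upsilon_t ,
\end{equation}
where $\omega$ is the outcome of round $t+1$ and $\upsilon_t$ depends on $\xi_0$ and the modes up to time $2Lt$. The next lemma turns it into a plant.

\begin{lemma}\label{lem:plant}
To each round system one can associate a plant with mode-independent $B$, such that:
\begin{enumerate}
\item if some control gives $\E\Lambda_t(\|\xi_t\|^2+\|\upsilon_t\|^2)\le\beta\zeta^t\|\xi_0\|^2$, with $\zeta<1$, for all $t$, $\xi_0$ and scenarios, then (S) holds;
\item if, for some $\xi_0$ and $\delta>0$, every control admits a scenario with $\E\Lambda_t\|\xi_t\|^2\ge\delta$ for all $t$, then (U) holds, with $\E\|x_{2Lt+1}\|^2\ge\delta$.
\end{enumerate}
The dimensions of the plant depend only on $\PP$ and those of \eqref{eq:round}. Its entries are affine in those of $F_\omega,G_\omega$, with rational coefficients if $\PP$ is rational. If all $G_\omega=0$, one may take $B=0$.
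\end{lemma}

\begin{proof}
Choose $4\times4$ matrices $R_\omega$ with $R_\omega R_\omega^T=\alpha_{\omega_1}\alpha_{\omega_2}I$. In the rational case, write the scalar as a sum of four rational squares and take the matrix of multiplication by the corresponding quaternion.

The state consists of registers. For each concatenation $(i_0,i_1,\dots,i_{2L})$ of two walks of $\W_0\cup\W_1$, each prefix $(i_0,\dots,i_{j-1})$, $1\le j\le2L$, names a register of length $j$. It holds a pair $(Z,U)$ of four-column matrices. One further start register holds a matrix $Z$. In mode $i$ the update is as follows.
\begin{itemize}
\item The content of a register $p$ of length less than $2L$ moves to register $pi$, or is erased if there is no such register.
\item The start register and the registers of length $2L$ are emptied. If $i=i_0$, the former delivers $Z$ and each of the latter delivers $(F_\omega Z+G_\omega U)R_\omega$, where $\omega$ is the outcome of the completed walk. Otherwise nothing is delivered.
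\item Register $(i_0)$ receives the sum of the deliveries as $Z$, and the input as $U$.
\end{itemize}
This is a system of the form \eqref{eq:sys}. Assign a register of length $j$ at time $k$ to the \emph{thread} $k-j$ modulo $2L$. Threads do not interact, and $u_k$ enters only thread $k$.

Suppose that $\theta_0=i_0$ and only the start register is nonzero. While $\Lambda_t>0$, register $(i_0)$ holds at time $2Lt+1$ a pair $(Z_t,U_t)$ with $Z_{t+1}=(F_\omega Z_t+G_\omega U_t)R_\omega$. Let $O_t$ be the ordered product of the $R_\omega$ so far, which the controller knows. The columns of $Z_tO_t^{-1}$ and $U_tO_t^{-1}$ are four copies of \eqref{eq:round}, and multiplication by $O_t$ multiplies squared Frobenius norms by $\Lambda_t$. This proves 2).

For 1), by superposition we may assume that only one register is initially nonzero. With zero input, its content is erased or delivered within $2L$ steps. From the delivery on, apply the given control to the four copies. Use zero input in the other threads and after any erasure. During a round the norm of the state cannot increase, so (S) follows.
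\end{proof}

\section{UNDECIDABILITY OF STABILIZABILITY}\label{sec:main}
Blondel and Canterini \cite{bc} proved that, for a fixed number $d_0$ of states, it is undecidable whether a rational probabilistic automaton on two letters accepts some word with probability greater than a given rational threshold. Subtracting the acceptance probability from the threshold, the following is undecidable: given rational $z,S_0,S_1,\eta$ of dimension $d\le d_0$, is
\begin{equation}\label{eq:series}
r(w)=zS_w\eta
\end{equation}
negative for some $w\in\{0,1\}^*$? We may take $d_0\ge3$ and $\eta\ne0$. Restricting to an invariant subspace, we may assume that the vectors $S_w\eta$ span $\R^d$. After positive rescalings, which preserve signs, $\|z\|\le1$, $\|S_c\|\le1$ and $\|\eta\|\le1/8$.

\subsection{The plant associated with a series}
In dimension $1+d$, put
\[
e=\begin{bmatrix}1\\0\end{bmatrix},\quad
\hat\eta=\begin{bmatrix}0\\\eta\end{bmatrix},\quad
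y_0=[1\ \ z],\quad
D_c=\begin{bmatrix}1&0\\0&S_c\end{bmatrix}.
\]
The rows in $\mathcal{Y}=\{y_0D_w\}$ satisfy $ye=1$ and $\|y\|^2\le2$, and $y_0D_w\hat\eta=r(w)$. Let $\bar q=(q^0+q^1)/2$, which has positive entries.

In the open-loop setting define
\begin{equation}\label{eq:Mopen}
\begin{gathered}
T_{0c}=\tfrac14D_c,\quad T_{10}=(\tfrac12e-\hat\eta)y_0,\quad T_{11}=\hat\eta y_0,\\
M_\omega=\textstyle\sum_{\sigma\in\Omega}q^{\sigma_1}_{\omega_1}q^{\sigma_2}_{\omega_2}\,T_\sigma .
\end{gathered}
\end{equation}
In the reactive setting define
\begin{equation}\label{eq:Mreact}
M_{0c}=\bar q_0\bar q_cD_c,\quad
M_{1c}=\bar q_1\big(q^0_c(e-\hat\eta)+q^1_c\hat\eta\big)y_0 .
\end{equation}
In both cases
\begin{equation}\label{eq:fix}
\textstyle\sum_\omega M_\omega e=e .
\end{equation}

For $f:\Omega^\ell\to\R$ write $M[f]=\sum_{h\in\Omega^\ell}f(h)M_h$. We use the following functions on $\Omega$:
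\[
\begin{array}{c|c|c}
&\text{open-loop}&\text{reactive}\\ \hline
f_{\rm in}&g_1(\omega_1)&\mathbf{1}[\omega_1=1]\\
f_c&g_0(\omega_1)g_c(\omega_2)&\mathbf{1}[\omega=(0,c)]\\
f_{\rm out}&g_1(\omega_1)g_1(\omega_2)&\mathbf{1}[\omega_1=1]\,g_1(\omega_2)
\end{array}
\]
By \eqref{eq:dual}, the matrices $M[f_{\rm in}]$, $M[f_c]$, $M[f_{\rm out}]$ are positive multiples of $ey_0$, $D_c$, $\hat\eta y_0$. The multiples are $\frac12,\frac14,1$ in the open-loop setting and $\bar q_1,\bar q_0\bar q_c,\bar q_1$ in the reactive one. Hence the function
\[
f^w=f_{\rm in}\otimes f_{w_1}\otimes\dots\otimes f_{w_{|w|}}\otimes f_{\rm out}
\]
of $|w|+2$ rounds satisfies
\begin{equation}\label{eq:test}
M[f^w]\,e=\mu_w\,r(w)\,e,\qquad\mu_w>0 .
\end{equation}

For the same reason the span of the vectors $M_he$ contains $e$ and every $D_w\hat\eta$, so it is $\R^{1+d}$. Together with \eqref{eq:fix}, this shows that $M=[M_{00}\ M_{01}\ M_{10}\ M_{11}]$ has full row rank. With $M^\dagger=M^T(MM^T)^{-1}$, define a round system by stacking its four possible successors $\xi^\omega=F_\omega\xi+G_\omega\upsilon$:
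\[
(\xi^\omega)_{\omega\in\Omega}=M^\dagger\xi+(I-M^\dagger M)\upsilon .
\]
The successors always satisfy
\begin{equation}\label{eq:budget}
\textstyle\sum_\omega M_\omega\xi^\omega=\xi ,
\end{equation}
and any tuple satisfying \eqref{eq:budget} is obtained by taking it as $\upsilon$. The controller thus distributes its state among the outcomes of the next round, subject to one linear constraint. Let $\Sigma_r$ be the plant given by Lemma~\ref{lem:plant}.

\subsection{Stabilization by betting}
The next lemma turns a test on first moments, however weak, into exponential decay of second moments.

\begin{lemma}\label{lem:bet}
Suppose that $f:\Omega^\ell\to\R$ satisfies $M[f]e=-\delta e$ with $\delta>0$, and that $\E(\Lambda_\ell f)\ge0$ for every vertex scenario with $\E\Lambda_\ell=1$. Then $\Sigma_r$ satisfies (S).
\end{lemma}

\begin{proof}
The controller can move in $\ell$ rounds from $\xi$ to any family $(\xi(h))_{h\in\Omega^\ell}$ with $\sum_hM_h\xi(h)=\xi$. To do so, it defines the intermediate states backwards by \eqref{eq:budget}. By \eqref{eq:fix}, it can in particular move from $e$ to $\kappa(h)e$, where
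\[
\kappa(h)=\frac{1-\varepsilon f(h)}{1+\varepsilon\delta}.
\]
For a vertex scenario with $\E\Lambda_\ell=1$,
\[
\E(\Lambda_\ell\kappa^2)\le\frac{1+\varepsilon^2\max f^2}{(1+\varepsilon\delta)^2}<1
\]
if $\varepsilon>0$ is small. For one with $\E\Lambda_\ell<1$, we have $\E(\Lambda_\ell\kappa^2)<1$ for small $\varepsilon$ by continuity. There are finitely many vertex scenarios. So, for one $\varepsilon$ and one $\zeta<1$, we have $\E(\Lambda_\ell\kappa^2)\le\zeta$ for all of them, and hence for all scenarios.

Repeating this move contracts the weighted second moment by $\zeta$ every $\ell$ rounds on the line $\R e$. Intermediate states and inputs are bounded by a constant times the state at the start of the move.

It remains to reach that line. By \eqref{eq:fix}, $M_he=\sum_\omega M_{h\omega}e$, so the vectors $M_he$ of one common length $\ell'$ already span $\R^{1+d}$. Any $\xi_0$ can thus be moved into $\R e$ in $\ell'$ rounds, linearly in $\xi_0$. Lemma~\ref{lem:plant} concludes the proof.
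\end{proof}

\begin{lemma}\label{lem:yes}
If $r(w)<0$ for some $w$, then $\Sigma_r$ satisfies (S).
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:bet} to $f^w$, using \eqref{eq:test}. If $\E\Lambda_\ell=1$, the weights of each bit lie on the edge, after every history of positive weight.

In the open-loop setting these weights do not depend on the history. So $\E(\Lambda_\ell f^w)$ is a product over the bits, and each factor is nonnegative by \eqref{eq:dual}.

In the reactive setting, $f^w$ is an indicator of the earlier bits times $g_1$ of the last bit. Conditioning on the history before the last block and using \eqref{eq:dual} again gives $\E(\Lambda_\ell f^w)\ge0$.
\end{proof}

\subsection{A scenario against every controller}
\begin{lemma}\label{lem:no}
If $r(w)\ge0$ for all $w$, then $\Sigma_r$ satisfies (U).
\end{lemma}

\begin{proof}
Let $\xi_0=e$ and fix a control. We construct a scenario and rows $y_t\in\mathcal{Y}$ with
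\begin{equation}\label{eq:inv}
\E\Lambda_t=1,\qquad\E(\Lambda_t\,y_t\xi_t)\ge1 .
\end{equation}
By the Cauchy--Schwarz inequality this gives $\E\Lambda_t\|\xi_t\|^2\ge1/2$, and Lemma~\ref{lem:plant} applies. Clearly \eqref{eq:inv} holds for $t=0$. Assume it for $t$, and put $\varrho=y_t\hat\eta\in[0,1/8]$.

\emph{Open-loop setting.} Here $y_t$ is deterministic. By \eqref{eq:Mopen}, $y_tT_\sigma=\tau_\sigma y^\sigma$ with $y^\sigma\in\mathcal{Y}$, where
\[
(\tau_{00},\tau_{01},\tau_{10},\tau_{11})=(\tfrac14,\tfrac14,\tfrac12-\varrho,\varrho)
\]
is a probability vector. If the next round uses $s^{\sigma_1}$ and then $s^{\sigma_2}$, we get $\E\Lambda_{t+1}=1$, and $\E(\Lambda_{t+1}\xi_{t+1})$ equals
\[
m^\sigma=\textstyle\E\big(\Lambda_t\sum_\omega q^{\sigma_1}_{\omega_1}q^{\sigma_2}_{\omega_2}\xi^\omega\big).
\]
By \eqref{eq:Mopen} and \eqref{eq:budget}, $\sum_\sigma T_\sigma m^\sigma=\E(\Lambda_t\xi_t)$. Multiplying by $y_t$ gives $\sum_\sigma\tau_\sigma y^\sigma m^\sigma\ge1$. Choose $\sigma$ with $y^\sigma m^\sigma\ge1$, and set $y_{t+1}=y^\sigma$. The choice depends on the control but not on the realized modes, so the scenario is a deterministic sequence of vertices.

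\emph{Reactive setting.} Here $y_t$ depends on the history. A mixture of the laws of $s^0$ and $s^1$ is the law of a reactive scenario, because its conditional rows are convex combinations of theirs. So every point of the edge is available. Use $\bar q$ for the first bit. For the second bit use $\bar q$ if the first was $0$, and $(1-\varrho)q^0+\varrho q^1$ if it was $1$.

Let $\tau_\omega$ be the resulting weight of $\omega$. By \eqref{eq:Mreact}, $y_tM_\omega=\tau_\omega y^\omega$ with $y^{0c}=y_tD_c$ and $y^{1c}=y_0$. Set $y_{t+1}=y^\omega$. Then \eqref{eq:budget} gives $\sum_\omega\tau_\omega y^\omega\xi^\omega=y_t\xi_t$, which preserves \eqref{eq:inv}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Suppose that $\PP$ has rational vertices and is not dominated. There are $n_x,n_u$, depending only on $\PP$ and the setting, such that for plants of these dimensions:
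\begin{enumerate}
\item stabilizability of rational plants is undecidable;
\item it remains so for plants that satisfy either (S) or (U), have mode-independent $B$, and are stabilizable for each constant TPM in $\PP$;
\item the stabilizable plants do not form a semialgebraic set;
\item no total computable function of the rational plant bounds $\sup_{\|x_0\|=1,\,\theta_0}\mathcal{J}_\infty(\phi)$ for all stabilizable plants.
\end{enumerate}
\end{theorem}

\begin{proof}
The plant $\Sigma_r$ is computable from \eqref{eq:series}. Since $d\le d_0$, padding with zeros makes its dimensions fixed. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, it is stabilizable exactly when $r$ takes a negative value. This proves 1).

For 2), only the last property remains to be checked. Fix a constant TPM. The weights of every bit are then one point $q\in\Pi$. The proofs of Lemma~\ref{lem:bet} and of part 1) of Lemma~\ref{lem:plant} apply unchanged to this single scenario, so it suffices to find a test.

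If $q$ is not on the edge, take $f=-1$. Otherwise it suffices to find $f$ with $M[f]e=\mu e$ and $\mu'=\E(\Lambda_\ell f)\ne\mu$, since one of $\pm(f-\mu')$ is then a test. If $q\ne\bar q$, take $f=\mathbf{1}[\omega_1=1]$, for which $\mu=\bar q_1$ and $\mu'=q_1$. If $q=\bar q$, take $f^\emptyset$. Then $(\mu,\mu')$ is $(r(\emptyset)/2,\,1/8)$ in the open-loop setting and $(\bar q_1^2r(\emptyset),\,\bar q_1^2/2)$ in the reactive one. These differ because $|r(\emptyset)|\le1/8$.

For 3), let $t>0$ be real and identify $\R^3$ with the polynomials in $n$ of degree at most two. Let $z$ be evaluation at $0$, let $S_0=S_1$ be the shift $n\mapsto n+1$, and let $\eta=(n-t)(n+1-t)/(1+t^2)$, each scaled by a small positive constant. The shifts of $\eta$ span $\R^3$, and $r(w)$ has the sign of $(|w|-t)(|w|+1-t)$. So $\Sigma_r$ is stabilizable exactly when $t$ is not an integer. Its entries are rational functions of $t$, whereas the preimage of a semialgebraic set under such a map has finitely many connected components.

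For 4), if $r\ge0$ then the proof of Lemma~\ref{lem:no} shows that the optimal $T$-step cost from a known $\phi$ tends to infinity with $T$. This cost can be compared with any rational number \cite{tarski}, and never exceeds $\mathcal{J}_\infty(\phi)$. Given a computable bound, search in parallel for a word with $r(w)<0$ and for a horizon at which the bound is violated. Exactly one search succeeds, which would decide the sign problem for \eqref{eq:series}.
\end{proof}

By 2) and Theorem~\ref{th:dom} applied to a point, each vertex system of a hard plant is stabilizable by static gains. All its vertex CAREs therefore have stabilizing solutions \cite{costa}, whether $\mathcal{J}_\infty$ is finite or not. Theorems~\ref{th:dom} and~\ref{th:main} together give the classification.

\begin{corollary}
For a polytope with rational vertices, stabilizability is decidable if and only if the polytope is dominated. If it contains an irreducible matrix, stabilizability is decidable if and only if it is a single point.
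\end{corollary}

\section{UNDECIDABILITY OF REACTIVE STABILITY}\label{sec:stab}
When the environment reacts but cannot remove the randomness of the modes, no controller is needed. The proof rests on the fact that the union bound for two events is tight exactly when their intersection is null.

\begin{theorem}\label{th:stab}
Suppose that the vertices of $\PP$ have positive rational entries and that $\PP$ is not a point. In the reactive setting, no algorithm distinguishes (S) from (U) among rational plants of arbitrary dimension with $B=0$. Hence mean square stability is undecidable, and so is stabilizability by static mode-dependent gains.
\end{theorem}

\begin{proof}
The polytope is not dominated, so Lemma~\ref{lem:edge} applies. By positivity, both coordinates are bounded away from zero on $\Pi$. Let $\Psi(v_0,v_1)=\max_{q\in\Pi}(q_0v_0+q_1v_1)$. On an open neighbourhood $\mathcal{N}$ of $(1,1)$ the maximum is attained on the edge, so there
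\begin{equation}\label{eq:psi}
\Psi(v_0,v_1)=(1-a)v_0+av_1+(b-a)(v_1-v_0)^+ .
\end{equation}
The ellipse $(1-a)\lambda_0^2+a\lambda_1^2=1$ contains $(1,1)$, so its rational points are dense in it. Fix one with $\lambda_0>\lambda_1>0$ and $(\lambda_0^2,\lambda_1^2)\in\mathcal{N}$. Let $\nu$ be the law of independent bits equal to $1$ with probability $a\lambda_1^2$.

\emph{Two languages.} Given morphisms $m_1,m_2$ into $\{0,1\}^*$, it is undecidable whether $m_1(u)=m_2(u)$ for some nonempty word $u$ \cite{post}. Let $m_0$ encode the letters injectively by binary words of one positive length. As in \cite{bps}, a solution exists exactly when the languages
\[
\mathcal{K}_j=\{m_0(u)\,\#\,m_j(u):u\ne\emptyset\},\qquad j=1,2,
\]
intersect. Let $\langle v\rangle$ be the integer written $1v$ in binary. Put $\Delta_j(w)=\langle m_j(u)\rangle-\langle v\rangle$ if $w=m_0(u)\#v$ with $u\neq\emptyset$ and $v$ binary, and $\Delta_j(w)=1$ otherwise. Appending digits acts affinely on $\langle\cdot\rangle$, so $\Delta_j$ is a computable rational series on $\{0,1,\#\}^*$. It is integer-valued and vanishes exactly on $\mathcal{K}_j$.

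For a small rational $\varepsilon>0$ define
\begin{gather*}
r_1=\varepsilon^{2|w|+2}(1-2\Delta_1^2),\qquad r_2=\varepsilon^{|w|+1}(1-2\Delta_2^2),\\
\chi_j=(1+r_j)^2-1,\qquad\psi=\chi_2-a\chi_1 .
\end{gather*}
We have $1\le|1-2\Delta_j^2|\le C^{|w|+1}$ for a computable $C$. As $\varepsilon\to0$, the quantities $r_j$ and $r_1/r_2$ therefore tend to zero uniformly in $w$, and so do the matrices representing the $r_j$. All smallness conditions on $\varepsilon$ below can thus be met effectively. In particular, $\chi_1>0$ exactly on $\mathcal{K}_1$, and $\psi>0$ exactly on $\mathcal{K}_2$.

\emph{The system.} Read the outcomes $00,01,10$ as the letters $0,1,\#$, and $11$ as ``stop''. A \emph{cycle} consists of rounds spelling a word $w$, a stop, and one final round. The system carries an amplitude $\gamma$. Each bit $c$ before the final round multiplies $\gamma$ by $\lambda_c$. The final round multiplies it by $1$ for outcome $00$, by $1+r_1(w)$ for $01$, and by $1+r_2(w)$ otherwise. It also multiplies it by $\mu_*^{-1/2}$, for a rational $\mu_*$ defined below.

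This is a round system without input. Its state is $\gamma$ times the vector formed by $1$ and the rows $zS_w$ of $r_1$ and $r_2$. The state is kept in one of two copies of the space, according to whether the stop has occurred. The final round reads a linear functional and reinitializes. The norm of the state is comparable to $|\gamma|$. The factor $\mu_*^{-1/2}$ is realized rationally on four copies, as in Lemma~\ref{lem:plant}.

\emph{The value of a cycle.} Apart from $1/\mu_*$, the largest weighted squared gain of the final round is $\Phi(w)=\Psi(v_0,1+\chi_2)$, where $v_0=\Psi(1,1+\chi_1)$. By \eqref{eq:psi},
\begin{align*}
v_0&=1+a\chi_1+(b-a)\chi_1^+,\\
\Phi&=(1-a)v_0+a(1+\chi_2)\\
&\quad+(b-a)\big(\psi-(b-a)\chi_1^+\big)^+ .
\end{align*}
Let $\Phi_*$ be the same expression with last term $(b-a)\psi^+$. Then $\Phi\le\Phi_*$, with strict inequality exactly on $\mathcal{K}_1\cap\mathcal{K}_2$. Put $\mu=\E_\nu\Phi$ and $\mu_*=\E_\nu\Phi_*$. Every word has positive $\nu$-probability, so $\mu\le\mu_*$, strictly if and only if the languages intersect.

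The number $\mu_*$ is rational and computable. Indeed, $\mu_*-1$ is the sum of three rational series with small matrices, taken over all words, over $\mathcal{K}_1$ and over $\mathcal{K}_2$. The first sum is a matrix geometric series. A sum over $\mathcal{K}_j$ is a linear function of
\[
\textstyle\sum_{u\ne\emptyset}S_{m_0(u)}\otimes S_{m_j(u)}=Q(I-Q)^{-1},
\]
where $Q$ is the same sum over one-letter words $u$.

\emph{Stability.} For each history $h$ of bits within a cycle define a value $Y(h)$. Before the final round, let $Y(h)=\E_\nu(\Phi\mid h)$. After its first bit, let $Y(h)$ be $v_0$ or $1+\chi_2$, according to that bit. All these values are close to $1$. Before the final round we therefore have $\lambda_0^2Y(h0)>\lambda_1^2Y(h1)$, and \eqref{eq:psi} gives
\[
Y(h)=\Psi\big(\lambda_0^2Y(h0),\lambda_1^2Y(h1)\big).
\]
Consequently, within a cycle the weighted conditional mean of $\gamma^2Y$ never increases, and one reactive scenario keeps it constant. Passing to the next cycle contributes the additional factor $Y(\emptyset)/\mu_*=\mu/\mu_*$.

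If $\mu=\mu_*$, that scenario keeps $\E\Lambda_t\|\xi_t\|^2$ bounded below, and Lemma~\ref{lem:plant} gives (U).

Let $\mu<\mu_*$. Under every scenario, a cycle ends within the next two rounds with conditional weight bounded below, and $\gamma^2Y$ changes meanwhile by factors bounded below. Hence $\E(\Lambda_t\gamma^2Y)$ decays at a uniform exponential rate from the initialized state.

For other initial states, note that a state in the stopped copy becomes a multiple of the initialized state after one round. A state in the other copy is such a multiple plus a state with zero amplitude. The latter shrinks geometrically until the stop, and then becomes such a multiple too. So all states decay exponentially, and Lemma~\ref{lem:plant} gives (S).
\end{proof}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:ex}
\emph{A two-state channel.} Suppose that a good state turns bad with a probability varying in $[0.1,\,0.1+10^{-9}]$, and recovers with probability $0.5$. Theorems~\ref{th:main} and~\ref{th:stab} apply to the class of plants driven by this chain. Theorem~\ref{th:main} also applies to both polytopes of the economic example in \cite{zl19}. Particular plants, such as the one studied there, may of course be easy.

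\emph{Permanent failure.} Let mode 1 fail into an absorbing mode 2 with a probability varying in $[p_-,p_+]$. This polytope is dominated, and \eqref{eq:care} with $\pi=\mathrm{diag}(1-p_-,1)$ decides stabilizability. Now take two working modes and
\[
P_1=\begin{bmatrix}\frac12&\frac12&0\\[1pt]\frac14&\frac14&\frac12\\[1pt]0&0&1\end{bmatrix},\qquad
P_2=\begin{bmatrix}\frac14&\frac14&\frac12\\[1pt]\frac12&\frac12&0\\[1pt]0&0&1\end{bmatrix}.
\]
Inside the component $\{1,2\}$, row 1 is maximized only by $P_1$ and row 2 only by $P_2$. Stabilizability is therefore decidable against the reactive environment and undecidable against the weaker open-loop one.

\emph{The vertex cost formula.} In \cite[Theorem 1]{zl19}, $\mathcal{J}_\infty$ is identified with the largest vertex cost whenever the vertex gains are robustly stabilizing. This fails in general. Let $N=2$, let $P_v$ send every mode to $v$, and take $B=0$,
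\[
A_1=\begin{bmatrix}0&0\\\frac12&0\end{bmatrix},\qquad
A_2=\begin{bmatrix}0&\frac12\\0&0\end{bmatrix}.
\]
This system is stable under every scenario. From $x_0=[1\ \,0]^T$ and $\theta_0=1$, the vertex costs are $5/4$ and $21/16$, while alternating the vertices costs $\sum_k4^{-k}=4/3$. None of our proofs uses that formula.

\section{CONCLUSIONS}\label{sec:end}
For each rational polytope of TPMs, finiteness of the robust quadratic cost is decided either by one set of CAREs or by no algorithm. For irreducible chains, only the classical stationary case is decidable.

These results concern exact tests. The plants $\Sigma_r$ can always be kept bounded in mean square, by taking $\kappa=1$ in Lemma~\ref{lem:bet}, so methods that allow a stability margin are not excluded. We have not determined the smallest undecidable dimension. Nor do our proofs cover stability, or stabilizability by static gains, in the open-loop setting. For small polytopes of positive matrices these are the natural next questions.

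\end{document}
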